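\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{booktabs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}

\title{\LARGE \bf How Many Trained Policies Does MRAC-RL Need\\ for Near-Optimal Control Under Matched Uncertainty?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MRAC-RL uses an adaptive inner-loop to make an uncertain plant follow the simulated rollout of a trained policy. We study how close this comes to the optimum of the true plant. We consider deterministic nonlinear plants with $d$ unknown matched parameters, on any horizon. The cost is an $L^p$ input penalty plus a task cost, which may be discontinuous or infinite but must dominate the uncertain nonlinearity. For a quadratic input penalty, we show that exactly tracking one optimal rollout is optimal to second order in the parameter error, for almost every nominal model. The same holds for the original MRAC-RL controller when the nonlinearity is smooth and the task cost is semiconcave. We then determine, up to constants, the worst-case number of policies needed to come within a factor $1+\eps$ of the optimum for every parameter and initial state. For a quadratic penalty it is of order $\eps^{-d/2}$, and an explicit training objective attains it. Nominal training and domain randomization both need order $\eps^{-d}$. We also find the sharp order for every $1\le p<\infty$, and for amplitude limits that may be exceeded by a factor $1+\eps$. For analytic integrator chains with exact state measurements, and running costs bounded near the initial state, the right policy can be selected online at arbitrarily small cost.
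\end{abstract}

\section{INTRODUCTION}

A policy obtained by reinforcement learning (RL) is tuned to the simulator in which it was trained. The MRAC-RL architecture of Guha and Annaswamy \cite{guha} therefore keeps the policy inside that simulator at run time. A model reference adaptive controller (MRAC) then drives the physical plant toward the simulated trajectory. They prove that the tracking error vanishes despite parametric uncertainty.

Tracking does not imply optimality. A plant with a weakened actuator pays more for the same motion, and may be better served by another one. Optimality over finite horizons and general costs is left open in \cite{guha}. The usual sensitivity analysis does not apply, because the tasks for which one uses RL have nonconvex or discontinuous costs. Their optimal trajectories can jump as the parameters vary.

In this paper we answer two questions. How much is lost with one trained policy? How many policies must be trained to make the loss at most $\eps$? Throughout, the plant is deterministic and the uncertainty is matched. The cost is an $L^p$ input penalty plus a task cost that dominates the uncertain nonlinearity (Assumption A1). Our upper bounds do not depend on the horizon.

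For $p=2$, the relative loss from exactly tracking one optimal rollout is quadratic in the parameter error at almost every nominal model. This extends to the controller of \cite{guha}, transient included, for small errors, smooth nonlinearities and semiconcave task costs (Theorem 1).

Our main result is Table \ref{tab:main}, which gives matching upper and lower bounds on the number of policies (Theorems 2 and 4). For $p=2$, a weighted worst-case training objective halves the exponent that nominal training and domain randomization can guarantee. Theorem 3 turns these policies into a causal controller for analytic plants of the form studied in \cite{guha}. It needs exact state measurements and a running cost that is bounded near the initial state.

\begin{table}[h]
\centering
\caption{Worst-case number of policies for cost $(1+\eps)\times$ optimal, up to constants depending on $m,k,p$. There are $m$ inputs and $k$ uncertain terms per input, $d=m(k+1)$, and $M$ measures the parameter set (Section \ref{sec:cells}).}
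\label{tab:main}
\begin{tabular}{l|l|l}
\toprule
\textbf{Input model} & \textbf{Training} & \textbf{Policies}\\
\midrule
$2\le p<\infty$ & best & $M\eps^{-d/2}$\\
$1\le p<2$ & best & $M\eps^{-mk/p-m/2}$\\
$p=2$ & nominal or randomized & $M\eps^{-d}$\\
limit with slack $\eps$ & best & $M\eps^{-d}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
\subsubsection{Reinforcement Learning}
The closest work is by Preiss and Sukhatme \cite{preiss}, who introduced the number of controllers needed to cover a family of tasks within a given cost ratio. For scalar linear-quadratic problems they showed that it is logarithmic in the range of the input gain, and they studied the matrix case numerically. We count rollouts tracked by an inner-loop, and obtain the dependence on both the accuracy and the parameter set for nonlinear plants.

Second-order optimality of certainty equivalence is known for linear-quadratic control \cite{mania}, and for nonlinear systems under regularity assumptions on the optimal controller \cite{wagenmaker}. Theorem 1 assumes neither uniqueness nor regularity of the optimum. Guarantees for domain randomization with history-dependent policies appear in \cite{chen}\cite{fujinami}. Our lower bound for randomization concerns a different object, namely reference trajectories chosen offline. Training against unfavorable dynamics is an established idea \cite{epopt}\cite{pinto}. We use it with a family of weights, one for each policy.

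\subsubsection{Adaptive Control}
MRAC-RL was extended in \cite{acrl}, which compares the state, input and cost asymptotically with those of a reference system. The regret bounds of \cite{boffi} are relative to a controller that cancels the uncertainty. Neither benchmark is re-optimized for the true plant. Adaptation over a family of optimal policies is shown to converge in \cite{lopez}, where near-optimality is observed but not proved. Selecting from a finite set of controllers is the basis of multiple model adaptive control \cite{narendra}\cite{anderson}.

\subsubsection{Convex Approximation}
The exponent $d/2$ is that of approximating a convex body by a polytope, due to Dudley \cite{dudley} and to Bronshtein and Ivanov \cite{bi}. Our training objective adapts their nearest-point construction. When only the input gains are unknown, the problem is one of approximating a convex Pareto set, as studied in \cite{dy}. Comparing a trajectory with two opposite perturbations is a standard way to prove semiconcavity \cite{cs}.

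Section \ref{sec:problem} poses the problem. Section \ref{sec:single} treats a single policy. Section \ref{sec:bank} presents the training method and the online controller, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:end} concludes.

\section{PROBLEM STATEMENT}\label{sec:problem}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)a,\qquad a_i=\alpha_i^T\zeta(x)+b_iu_i ,
\end{equation}
with $x\in\RR^n$ and $i=1,\dots,m$. The maps $f$, $G$ and $\zeta:\RR^n\to\RR^k$ are known and locally Lipschitz, and $k=0$ is allowed. The parameter $\theta=(\alpha_i,b_i)_{i\le m}$, with $b_i>0$, is unknown and has $d=m(k+1)$ entries. After the states are rescaled, the plant of \cite{guha} is the single-input chain
\begin{equation}\label{eq:chain}
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=a=\alpha^T\zeta(x)+bu .
\end{equation}

Fix a horizon $T\in(0,\infty]$. A \emph{trajectory} is a solution $(x,a)$ of the first equation in (\ref{eq:plant}) over this horizon. We denote it by $x$. The set of trajectories does not depend on $\theta$, and plant $\theta$ follows $x$ under the input
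\[
u_i(x,\theta)=\big(a_i-\alpha_i^T\zeta(x)\big)/b_i .
\]
For $1\le p<\infty$, the cost and the optimal cost are
\begin{equation}\label{eq:cost}
\begin{split}
J(x,\theta)&=Q(x)+\sum_{i=1}^m\int_0^T|u_i(x,\theta)|^p\,dt,\\
V(\theta)&=\inf\{J(x,\theta):x(0)=x_0\}.
\end{split}
\end{equation}
The \emph{task cost} $Q$ is any function from trajectories to $[0,\infty]$. It may contain running costs, terminal costs, state constraints and success indicators. We make one standing assumption.

\smallskip
\noindent\textit{Assumption A1:} $Q(x)\ge\int_0^T|\zeta(x)|^p\,dt$ for every trajectory.
\smallskip

A constant factor in A1 can be absorbed by rescaling $\zeta$ and $\alpha_i$. The assumption is vacuous when $k=0$. We call $x_0$ \emph{admissible} if $0<V(\theta)<\infty$. By Lemma 1 below, this does not depend on $\theta$.

We write
\[
\bar p=\min(p,2),\qquad D_p=\frac{mk}{\bar p}+\frac m2 .
\]
The constants $c,C,C_0,\eps_0$ are positive and depend only on $m,k,p$. The values of $c$ and $C$ may change from line to line.

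\subsection{Banks of Offline Policies}
In MRAC-RL the plant sees a policy only through its simulated rollout. We therefore identify a \emph{policy} $\pi$ with a map from initial states to trajectories that start there. Let $\Theta$ be a set of parameters. We call $\{\pi_1,\dots,\pi_N\}$ an \emph{$\eps$-bank} if
\begin{equation}\label{eq:bank}
\min_j J(\pi_j(x_0),\theta)\le(1+\eps)V(\theta)
\end{equation}
for every $\theta\in\Theta$ and every admissible $x_0$. We ask for all initial states because the state at which a fault occurs is not known during training.

As in \cite{guha}, training is treated as an oracle that approximately minimizes a given objective from every initial state. We count the policies trained, and not the effort spent on each. \emph{Nominal training} minimizes $J(x,\theta_r)$ for one parameter $\theta_r$. \emph{Domain randomization} minimizes $\int J(x,\theta)\,\nu(d\theta)$ for a distribution $\nu$ on $\Theta$.

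We also consider an \emph{amplitude-limited} problem. Here we assume that $|\zeta(x(t))|\le1$ along trajectories with $Q(x)<\infty$. The infimum on the right of (\ref{eq:bank}) is restricted to trajectories with $|u_i|\le1$. Whenever it is finite, the bank must attain (\ref{eq:bank}) with $|u_i|\le1+\eps$. Section \ref{sec:lower} shows that some slack is necessary.

\subsection{Measuring the Uncertainty}\label{sec:cells}
Given $j_i\in\mathbb Z$ and $\ell_i\in\mathbb Z^k$, introduce coordinates $s=(\sigma,\tau)\in\RR^{mk}\times\RR^m$ by
\begin{equation}\label{eq:cell}
\alpha_i=2^{j_i}(\ell_i+\sigma_i),\qquad b_i=2^{j_i+\tau_i}.
\end{equation}
The parameters with $s\in[0,1]^d$ form a \emph{cell}. The cells tile the parameter space, and we take $\Theta$ to be a union of $M$ of them. Thus $M$ is proportional to $\int_\Theta\prod_i b_i^{-k-1}d\alpha_i\,db_i$. The upper bounds also apply to any subset of $\Theta$. When a cell is fixed, we write $s$ in place of $\theta$.

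\subsection{Examples}
The pendulum of \cite{guha} has $\zeta=(\sin x_1,x_2)$ and $d=3$. Any task cost with $Q\ge\int|x|^2dt$ satisfies A1. Theorem 2 gives $O(\eps^{-3/2})$ policies per cell for control energy ($p=2$), and $O(\eps^{-5/2})$ for fuel ($p=1$).

The nonlinear quadrotor of \cite{guha}, with four unknown thrust coefficients, has the form (\ref{eq:plant}) with $m=4$ and $k=0$. Losses of up to $75\%$ in every rotor give $M=16$. For every task cost, $O(\eps^{-2})$ policies suffice without an amplitude limit, and $O(\eps^{-4})$ suffice with one.

\section{OPTIMALITY OF A SINGLE POLICY}\label{sec:single}
The optimal trajectory may depend on $\theta$ very irregularly. The cost of a fixed trajectory does not. Fix a cell and let $\Omega=[-6d,6d]^d$.

\smallskip
\noindent\textit{Lemma 1:} Let A1 hold, $s\in\Omega$ and $J(x,s)<\infty$. There is a vector $g$ with $|g|\le C_0$ such that, whenever $s+h\in\Omega$,
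\begin{equation}\label{eq:taylor}
J(x,s+h)\le J(x,s)\big[1+g^Th+C_0(|h_\sigma|^{\bar p}+|h_\tau|^2)\big].
\end{equation}
In particular, $J(x,s+h)\le(1+C|h|)J(x,s)$.

\smallskip
\noindent\textit{Proof:} From (\ref{eq:cell}),
\begin{equation}\label{eq:shift}
u_i(x,s+h)=2^{-h_{\tau,i}}\big(u_i(x,s)-2^{-\tau_i}h_{\sigma,i}^T\zeta(x)\big).
\end{equation}
For real $u$ and $v$,
\begin{align*}
|u+v|^p\le{}&|u|^p+p|u|^{p-1}\operatorname{sgn}(u)\,v\\
&+C|v|^p+C\,1_{p>2}\,|u|^{p-2}v^2 .
\end{align*}
Apply this with $u=u_i(x,s)$ and $v=-2^{-\tau_i}h_{\sigma,i}^T\zeta(x)$, and put $J=J(x,s)$. We have $\|u\|_p\le J^{1/p}$, and A1 gives $\|v\|_p\le C|h_\sigma|J^{1/p}$. Since $h$ is bounded, H\"older's inequality yields
\[
\|u+v\|_p^p\le\|u\|_p^p+J\,g_i^Th_{\sigma,i}+CJ|h_\sigma|^{\bar p}
\]
for a vector $g_i$ that is independent of $h$ and has $|g_i|\le C$. Multiply by $2^{-ph_{\tau,i}}=1-p(\log2)h_{\tau,i}+O(h_{\tau,i}^2)$, and use $|h_\sigma||h_\tau|\le C(|h_\sigma|^{\bar p}+|h_\tau|^2)$. Summing over $i$ and adding $Q(x)$ gives (\ref{eq:taylor}). $\blacksquare$
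\smallskip

We recall the controller of \cite{guha} for the chain (\ref{eq:chain}). Let $x_r$ be a rollout from $x_0$, let $u_r=u(x_r,\theta_r)$ for a nominal $\theta_r=(\alpha_r,b_r)$, and let $e=x-x_r$. Let $A_H$ be a Hurwitz companion matrix with last row $\alpha_H^T$. Choose $P\succ0$ with $PA_H+A_H^TP\prec0$, choose $\Gamma\succ0$, and put $B_r=(0,\dots,0,b_r)^T$. The controller is
\begin{equation}\label{eq:mrac}
\begin{split}
&\xi=u_r+\big[\alpha_H^Te-\alpha_r^T(\zeta(x)-\zeta(x_r))\big]/b_r,\\
&\Phi=(\zeta(x),\xi),\qquad u=\hat K^T\Phi,\\
&\dot{\hat K}=-\Gamma\Phi\,e^TPB_r,\qquad \hat K(0)=(0,\dots,0,1).
\end{split}
\end{equation}

\noindent\textit{Theorem 1:} Let A1 hold with $p=2$, and fix a cell and an admissible $x_0$. There is a function $\Lambda:[0,1]^d\to[1,\infty]$ with
\begin{equation}\label{eq:weak}
\operatorname{vol}\{\Lambda>\lambda\}\le C/\lambda\qquad(\lambda>0)
\end{equation}
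for which the following holds. Let $s,s_r\in[0,1]^d$ be the true and nominal parameters. Put $\delta=|s-s_r|$ and $\Lambda_*=\min(\Lambda(s),\Lambda(s_r))$. Suppose that $J(x_r,s_r)\le(1+\eta)V(s_r)$ with $0\le\eta\le1$.

(a) Exact tracking has cost
\begin{equation}\label{eq:second}
J(x_r,s)\le\big[1+C(\eta+\Lambda_*\delta^2)\big]V(s).
\end{equation}

(b) Suppose also that the plant is (\ref{eq:chain}), that $\zeta$ and its Jacobian are $L$-Lipschitz, and that
\begin{equation}\label{eq:semi}
Q(x+e)+Q(x-e)\le2Q(x)+L(\|e\|_2^2+\|e\|_\infty^2)
\end{equation}
for all trajectories $x\pm e$ from $x_0$. For $\delta\le1/C'$, the closed-loop cost under (\ref{eq:mrac}) obeys the bound in (\ref{eq:second}) with $C'$ in place of $C$. The constant $C'$ depends only on $L$, the cell, $A_H$, $P$ and $\Gamma$.

\smallskip
\noindent\textit{Proof:} We first bound the second differences of $v=V/V(0)$. By Lemma 1, $v$ is $C$-Lipschitz and $c\le v\le C$ on $\Omega$. Adding (\ref{eq:taylor}) for $h$ and $-h$ gives
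\begin{equation}\label{eq:reflect}
J(x,s+h)+J(x,s-h)\le2(1+C_0|h|^2)J(x,s).
\end{equation}
Taking infima, $v(s+h)+v(s-h)-2v(s)\le C|h|^2$. Hence $w(s)=C|s|^2-v(s)$ is convex and Lipschitz on $\Omega$. Its Laplacian $\mu$ is a nonnegative measure with mass at most $C$ on $[-5d,5d]^d$. Define
\[
\Lambda(s)=1+\sup_{0<t\le4\sqrt d}t^{-d}\mu(B(s,t)).
\]
The Hardy--Littlewood maximal inequality for measures \cite[Thm.~7.4]{rudin} gives (\ref{eq:weak}).

Let $g_s$ be a subgradient of $w$ at $s$, and put $E_s(h)=w(s+h)-w(s)-g_s^Th$. This function is convex and nonnegative. By Green's formula, its mean over the sphere $|h|=\rho\le4\sqrt d$ is a dimensional constant times
\[
\int_0^\rho t^{1-d}\mu(B(s,t))\,dt\le\Lambda(s)\rho^2 .
\]
By convexity, $E_s(h)$ is at most the mean of $E_s$ over $B(h,|h|)$. That mean is at most $2^d$ times the mean over $B(0,2|h|)$. Therefore $E_s(h)\le C\Lambda(s)|h|^2$ for $|h|\le2\sqrt d$.

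Now let $h=s-s_r$. The second difference $w(s)+w(s_r-h)-2w(s_r)$ equals $E_{s_r}(h)+E_{s_r}(-h)$. It also equals $E_s(-2h)-2E_s(-h)$. It follows that
\begin{equation}\label{eq:diff}
2V(s_r)-V(s_r-h)\le(1+C\Lambda_*\delta^2)V(s).
\end{equation}

For (a), apply (\ref{eq:reflect}) at $s_r$ and use $J(x_r,s_r-h)\ge V(s_r-h)$. This gives
\[
J(x_r,s)\le2(1+C_0\delta^2)(1+\eta)V(s_r)-V(s_r-h).
\]
Together with (\ref{eq:diff}) and $V(s_r)\le CV(s)$, this proves (\ref{eq:second}).

For (b), we let $C'$ change from line to line. Put $J_r=J(x_r,s_r)$ and $\tilde K=\hat K-(\alpha_r-\alpha,\,b_r)/b$. As in \cite{guha},
\[
\dot e=A_He+(b/b_r)B_r\tilde K^T\Phi ,
\]
and $e^TPe+(b/b_r)\tilde K^T\Gamma^{-1}\tilde K$ is nonincreasing. Since $e(0)=0$ and $|\tilde K(0)|\le C'\delta$, the solution exists over the whole horizon and $|e|+|\tilde K|\le C'\delta$.

Next, $|\Phi|\le|\zeta(x_r)|+|u_r|+C'|e|$. Because $A_H$ is Hurwitz, A1 gives on every finite interval $[0,t]$
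\[
\|e\|_2+\|\dot e\|_2\le C'\delta\big(J_r^{1/2}+\|e\|_2\big).
\]
For small $\delta$ the last term is absorbed on the left. Using $\|e\|_\infty^2\le2\|e\|_2\|\dot e\|_2$, we obtain
\begin{equation}\label{eq:err}
\|e\|_2+\|\dot e\|_2+\|e\|_\infty\le C'\delta J_r^{1/2}.
\end{equation}

Both $x^\pm=x_r\pm e$ are trajectories of the chain from $x_0$, and $x^+$ is the closed-loop trajectory. Their inputs $u^\pm=u(x^\pm,s_r\pm h)$ are
\begin{align*}
u^\pm=2^{\mp h_\tau}\Big[u_r&+\frac{\pm\dot e_n-\alpha_r^T(\zeta(x^\pm)-\zeta(x_r))}{b_r}\\
&\mp2^{-\tau_r}h_\sigma^T\zeta(x^\pm)\Big].
\end{align*}
Let $Z=|e|+|\dot e|+\delta(|u_r|+|\zeta(x_r)|)$. The first-order terms of $u^+$ and $u^-$ cancel in their sum, and $|e|^2\le C'\delta|e|$. Hence
\[
|u^\pm-u_r|\le C'Z,\qquad |u^++u^--2u_r|\le C'\delta Z .
\]
By (\ref{eq:err}), $\|Z\|_2\le C'\delta J_r^{1/2}$. Expanding the squares around $u_r$ gives
\[
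\|u^+\|_2^2+\|u^-\|_2^2\le2\|u_r\|_2^2+C'\delta^2J_r .
\]
With (\ref{eq:semi}) and (\ref{eq:err}), we conclude that
\[
J(x^+,s)+J(x^-,s_r-h)\le2(1+C'\delta^2)J_r .
\]
The proof ends as in (a), since $J(x^-,s_r-h)\ge V(s_r-h)$. $\blacksquare$
\smallskip

Condition (\ref{eq:semi}) holds for running and terminal costs whose Hessians are bounded above. The function $\Lambda$ depends on the problem, but the bound (\ref{eq:weak}) does not. In particular $\Lambda$ is finite almost everywhere. Exceptional nominal models arise at ties: if two trajectories are optimal at $s_r$ and their costs have different gradients, each loses at first order in some direction.

\section{AN ONLINE POLICY BASED ON A BANK}\label{sec:bank}
By Theorem 1, a nominal grid with spacing of order $\sqrt\eps$ serves most parameters when $p=2$. It can miss a trajectory that is best only on a very small set. To find such trajectories, we train against a weighted worst case.

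Fix a cell and $\eta\in(0,1]$. Define the Euclidean norm
\[
\|h\|_\eta^2=\eta^{1-2/\bar p}|h_\sigma|^2+|h_\tau|^2 ,
\]
with inner product $\langle\cdot,\cdot\rangle_\eta$. Let $\mathcal G$ be a grid in $[-1,2]^d$ with spacing $\eta^{1/\bar p}/\sqrt d$ in $\sigma$ and $\sqrt{\eta/d}$ in $\tau$. It has at most $C\eta^{-D_p}$ points. Every point of $[-\frac14,\frac54]^d$ is within $\sqrt\eta$ of $\mathcal G$ in this norm. For each $\gamma\in\mathcal G$, train one policy $\pi_\gamma$ to minimize, within an additive error $\eta$,
\begin{equation}\label{eq:train}
F_\gamma(x)=\max_{s\in[0,1]^d}\big\{\log J(x,s)-2C_0\|s-\gamma\|_\eta^2\big\}.
\end{equation}
The grid and the weights do not depend on $f$, $G$, $\zeta$, $Q$, $T$ or $x_0$. All of the policies can be trained in parallel.

\smallskip
\noindent\textit{Theorem 2:} Let A1 hold, let $\Theta$ consist of $M$ cells, and let $0<\eps\le1$.

(a) With $\eta=c\eps$, the policies trained by (\ref{eq:train}) in all cells form an $\eps$-bank of size at most $CM\eps^{-D_p}$.

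(b) Nominal training gives an $\eps$-bank of size at most $CM\eps^{-d}$. This also holds for the amplitude-limited problem.

\smallskip
\noindent\textit{Proof:} (a) Fix an admissible $x_0$, a cell, and $s\in[0,1]^d$. Choose a trajectory $x^*$ from $x_0$ with $\log J(x^*,s)\le\log V(s)+\eta$. For $t\ge0$ we have $t^{\bar p}\le\eta+\eta^{1-2/\bar p}t^2$. Lemma 1 therefore gives
\[
\log J(x^*,s+h)\le\log J(x^*,s)+g^Th+C_0\|h\|_\eta^2+C_0\eta .
\]
Write $g^Th=4C_0\langle\hat g,h\rangle_\eta$. Since $|g|\le C_0$ and $\eta^{2/\bar p-1}\le1$, we have $|\hat g|\le\frac14$. Choose $\gamma\in\mathcal G$ so that $r=\gamma-(s-\hat g)$ satisfies $\|r\|_\eta^2\le\eta$. Expanding the square,
\begin{align*}
&g^Th+C_0\|h\|_\eta^2-2C_0\|s+h-\gamma\|_\eta^2\\
&\quad=4C_0\langle r,h\rangle_\eta-C_0\|h\|_\eta^2-2C_0\|s-\gamma\|_\eta^2\\
&\quad\le4C_0\eta-2C_0\|s-\gamma\|_\eta^2 .
\end{align*}
Maximizing over $h$ yields
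\[
F_\gamma(x^*)\le\log J(x^*,s)-2C_0\|s-\gamma\|_\eta^2+5C_0\eta .
\]
The trained rollout $x=\pi_\gamma(x_0)$ satisfies
\[
\log J(x,s)-2C_0\|s-\gamma\|_\eta^2\le F_\gamma(x)\le F_\gamma(x^*)+\eta .
\]
Hence $\log J(x,s)\le\log V(s)+(5C_0+2)\eta$. Taking $\eta=\eps/(10C_0+4)$ gives (\ref{eq:bank}).

(b) In each cell, train within a factor $1+c\eps$ at the points of a grid of spacing $c\eps$. By Lemma 1, moving between $s$ and the nearest grid point changes every finite cost by a factor of at most $1+Cc\eps$. For small $c$ this gives (\ref{eq:bank}).

In the amplitude-limited problem, train under the limit $1+\eps/2$. By (\ref{eq:shift}) and $|\zeta|\le1$, the same move changes an input of magnitude at most $2$ by at most $\eps/2$. Every finite-cost trajectory with $|u_i|\le1$ at $s$ is thus feasible in training. Likewise, the trained trajectory has $|u_i|\le1+\eps$ at $s$. The cost comparison is unchanged. $\blacksquare$
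\smallskip

The weight used in (a) is centered at $s-\hat g$, and not at $s$. Two trajectories that are optimal at nearby parameters but have different sensitivities are therefore assigned to different grid points.

It remains to select the right policy without being told $\theta$. We use a short probing input, in the spirit of the universal inputs of \cite{sussmann}.

\smallskip
\noindent\textit{Theorem 3:} Let A1 hold for the chain (\ref{eq:chain}), with $\zeta$ real-analytic and its components linearly independent. Let $x_0$ be admissible and let the state be measured exactly. Suppose that $Q$ is a nonnegative running cost $\int q(t,x)dt$, plus a nonnegative terminal cost if $T<\infty$, and that $q$ is bounded near $(0,x_0)$. Given an $\eps$-bank, there is a causal controller whose cost is at most $(1+2\eps)V(\theta)$ for every $\theta\in\Theta$. After an arbitrarily short time, it is the controller (\ref{eq:mrac}) tracking one rollout of the bank.

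\smallskip
\noindent\textit{Proof:} On a short interval $[0,t_0]$, apply an increasing input with values in $[0,1]$ that jumps at every rational time in $(0,t_0)$. We claim that the linear equations
\[
x_n(t)-x_n(0)=\alpha^T\!\int_0^t\zeta(x)\,dt'+b\int_0^tu\,dt',\qquad t\le t_0,
\]
determine $\theta$. If $\theta'$ is a second solution, then $(\alpha-\alpha')^T\zeta(x)+(b-b')u=0$ almost everywhere. The jumps of $u$ force $b=b'$.

Let $\mathcal I$ be the space of analytic functions that vanish on $x([0,t_0])$, and let $X=\sum_{i<n}x_{i+1}\partial_i$. For $\varphi\in\mathcal I$ we have $X\varphi+a\,\partial_n\varphi=0$ almost everywhere along the path. Since $a$ jumps on a dense set, $\partial_n\varphi\in\mathcal I$, and then $X\varphi\in\mathcal I$. As $[\partial_{i+1},X]=\partial_i$, every $\partial_i$ preserves $\mathcal I$. All derivatives of $\varphi$ thus vanish at $x_0$, so $\varphi=0$. Taking $\varphi=(\alpha-\alpha')^T\zeta$ proves the claim.

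At time $t_0$, select the rollout $(x^j,a^j)$ from $x_0$ that has the least cost at $\theta$. The difference $x-x^j$ is the state of a chain of integrators driven by $a-a^j$, starting from zero. By controllability we can steer it back to zero at time $2t_0$, with
\[
\|a-a^j\|_{L^p[t_0,2t_0]}\le C_n\|a-a^j\|_{L^p[0,t_0]} .
\]
Rescaling time shows that $C_n$ does not depend on $t_0$. From time $2t_0$, run (\ref{eq:mrac}) with $x_r=x^j$ and with $\theta_r$ equal to the identified parameter. The tracking error stays zero.

There are finitely many rollouts, and those of finite cost have $a^j\in L^p$. As $t_0\to0$, the state on $[0,2t_0]$ therefore tends to $x_0$, and the cost incurred there tends to zero. Both limits are uniform over the compact set $\Theta$. By Lemma 1, $\inf_\Theta V>0$. Choose $t_0$ so that this cost is at most $\eps\inf_\Theta V$. The remaining cost is at most $J(x^j,\theta)\le(1+\eps)V(\theta)$. $\blacksquare$
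\smallskip

For $p=2$, Theorem 1 also covers selection from an inexact estimate $\theta_r$ that is available at the start and lies in the same cell as $\theta$. The selected rollout satisfies its hypothesis with $\eta=\eps$. For almost every true parameter, an estimation error of order $\sqrt\eps$ then keeps the loss of order $\eps$.

\section{LOWER BOUNDS}\label{sec:lower}
\subsection{A Family of Test Problems}
We construct problems whose feasible trajectories have prescribed costs. Let
\[
z(t)=(\cos2\pi t,\dots,\cos2\pi kt)/(4\sqrt k),
\]
and let $\langle\cdot\rangle$ denote the mean over $[0,3]$. Then $|z|\le\frac14$ and $\langle zz^T\rangle=\kappa I$ with $\kappa=1/(32k)$. When $k=0$, all terms involving $z$ are omitted.

An \emph{option} is a triple $(\omega,q,Y)$. Here $\omega>0$ and $q\ge(\omega/2)^p$, and $Y:\RR\to\RR^m$ is bounded, piecewise continuous and $3$-periodic, with mean zero. Its model input and model cost are
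\[
U_i=\omega(Y_i-\alpha_i^Tz)/b_i,\qquad \hat J(\theta)=q+\sum_i\langle|U_i|^p\rangle .
\]
A \emph{menu} is a finite list of options.

\smallskip
\noindent\textit{Lemma 2:} Fix finitely many menus and a tolerance. There is a problem with $m$ double integrators, analytic $\zeta$, $T=1$, and a running task cost satisfying A1, with the following properties. Each menu has an initial state from which the finite-cost trajectories correspond one-to-one to its options. Uniformly on $\Theta$, their costs and peak inputs are within the tolerance of $\hat J$ and $\|U_i\|_\infty$. Along them, $|\zeta|\le\omega/2$.

\smallskip
\noindent\textit{Proof:} By lowering the values $\omega$ slightly, we may assume that they are distinct. Let $\dot y=v$ and $\dot v=a$ in $\RR^m$. For a large integer $R$, set
\[
\zeta(y,v)=R(v_1-1)\,z(R^2y_1).
\]
Start from $y=0$ and $v=(1,0,\dots,0)$. Let $\chi(y_1)=\min(1,\sqrt R\,y_1)$. To an option we assign the trajectory with
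\[
a_i=1_{i=1}\,\omega\chi'(y_1)/R+\omega\chi(y_1)Y_i(R^2y_1).
\]
We have $d(v_1^2)/dy_1=2a_1$. Since $\chi$ is monotone and $Y_1$ has a bounded primitive, integration by parts gives $v_1^2=1+(2\omega\chi/R)(1+O(1/R))$. Therefore
\begin{equation}\label{eq:speed}
R(v_1-1)=\omega\chi(y_1)\big(1+O(1/R)\big).
\end{equation}
Hence $|\zeta|\le\omega/2$ for large $R$, and uniformly on $\Theta$,
\[
u_i=\chi(y_1)U_i(R^2y_1)+O(R^{-1/2}).
\]
As $dt=(1+O(1/R))\,dy_1$, it follows that $\int_0^1|u_i|^pdt\to\langle|U_i|^p\rangle$ and $\|u_i\|_\infty\to\|U_i\|_\infty$ as $R\to\infty$.

By (\ref{eq:speed}), for large $R$ the curves of different options meet only at the initial state. Place the menus at different multiples of $3$ along the $y_1$-axis, where $\zeta$ repeats and the curves do not overlap. Let the running cost equal $q$ on the curve of each option, and $\infty$ elsewhere. It dominates $|\zeta|^p$. A finite-cost trajectory must follow one curve, and $\dot y_1=v_1>0$ fixes its timing. $\blacksquare$

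\subsection{Sharpness of Theorem 2}
\noindent\textit{Theorem 4:} Let $\Theta$ consist of $M$ cells and let $\eps\le\eps_0$. Each statement below holds for some problem of the kind in Lemma 2, which may depend on $\eps$ and $\Theta$.

(a) Every $\eps$-bank has at least $cM\eps^{-D_p}$ members. Moreover, consider any scheme that stores information about the task cost and then, given $\theta$, outputs a $(1+\eps)$-optimal input. For a suitable finite family of task costs on this plant, it must store at least $cM\eps^{-D_p}$ bits.

(b) For $p=2$, every $\eps$-bank whose members minimize nominal or domain-randomized objectives on $\Theta$ has at least $cM\eps^{-d}$ members. This holds even if the distributions are chosen with knowledge of the problem.

(c) In the amplitude-limited problem, every $\eps$-bank has at least $cM\eps^{-d}$ members.

\smallskip
\noindent\textit{Proof:} For $\rho_\sigma,\rho_\tau\le1$, place in each cell a grid in $[\frac14,\frac34]^d$ with these spacings in $\sigma$ and $\tau$. The union $S(\rho_\sigma,\rho_\tau)$ has at least $cM\rho_\sigma^{-mk}\rho_\tau^{-m}$ points. By (\ref{eq:cell}), two distinct points $\theta,\theta^0$ of it satisfy, for some $i$,
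\begin{equation}\label{eq:sep}
|\log(b_i/b_i^0)|\ge\rho_\tau/4\quad\text{or}\quad|\alpha_i-\alpha_i^0|\ge\rho_\sigma b_i^0/4 .
\end{equation}
Let $\psi_0$ be $3$-periodic, with values $1,-1,0$ on consecutive unit intervals. Put $A=(3/2)^{1/p}$ and $\psi=A\psi_0$, so that $\langle|\psi|^p\rangle=1$. In each part we apply Lemma 2 with a sufficiently small tolerance.

\smallskip
(a) Let $S=S(C_1\eps^{1/\bar p},C_1\eps^{1/2})$ for a large constant $C_1$. Put $\Pi(b)=\prod_ib_i^{-p/(m+1)}$. We use one menu, which has for each $\theta^0\in S$ the option
\[
\omega^p=q=\Pi(b^0),\qquad Y_i=b_i^0\psi+(\alpha_i^0)^Tz .
\]
Write $t_i=(b_i^0/b_i)^p$ and $\delta_i=(\alpha_i^0-\alpha_i)/b_i^0$, and define $\Psi(\delta)=\langle|\psi+\delta^Tz|^p\rangle$. At $\theta\in S$, the option for $\theta$ has model cost $(m+1)\Pi(b)$. The option for $\theta^0$ has that cost multiplied by
\begin{equation}\label{eq:ratio}
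\frac{1+\sum_it_i\Psi(\delta_i)}{(m+1)\prod_it_i^{1/(m+1)}} .
\end{equation}

With $v=\delta^Tz$,
\[
\Psi(\delta)=\frac13\int_0^1\big(|A+v|^p+|A-v|^p+|v|^p\big)dt .
\]
By convexity, the first two terms contribute at least $1$. The third contributes at least $c|\delta|^p$. For $p\ge2$ we also have
\[
|A+v|^p+|A-v|^p\ge2(A^2+v^2)^{p/2}\ge2A^p+pA^{p-2}v^2 .
\]
In all cases, $\Psi(\delta)\ge1+c|\delta|^{\bar p}$.

Suppose that the option for $\theta^0$ is $(1+\eps)$-optimal at $\theta\in S$. Then (\ref{eq:ratio}) is at most $1+2\eps$. Let $\lambda_0,\dots,\lambda_m$ be the numbers $0,\log t_1,\dots,\log t_m$ minus their mean. Then (\ref{eq:ratio}) equals
\[
1+\frac1{m+1}\Big[\sum_{i=0}^m(e^{\lambda_i}-1-\lambda_i)+\sum_{i=1}^me^{\lambda_i}(\Psi(\delta_i)-1)\Big].
\]
Every term in the bracket is nonnegative. Hence $|\log t_i|\le C\sqrt\eps$ and $|\delta_i|\le C\eps^{1/\bar p}$. For large $C_1$, (\ref{eq:sep}) forces $\theta^0=\theta$. A bank must therefore contain all $|S|\ge cM\eps^{-D_p}$ trajectories.

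For the second claim, replacing $\psi$ by $-\psi$ gives a different trajectory with the same model cost. Realize both versions of every option. Then forbid one of each pair by making its running cost infinite. This gives $2^{|S|}$ task costs on one plant. Any two of them require different inputs at some $\theta\in S$, so they cannot share a stored string.

\smallskip
(b) Let $S=S(C_1\eps,C_1\eps)$, and use a separate menu for each $\theta^0\in S$. The option with $\omega=1$ and $Y_i=r_i\psi+\beta_i^Tz$ has model cost
\[
\hat J=q+\sum_i\big(r_i^2+\kappa|\alpha_i-\beta_i|^2\big)/b_i^2 .
\]
The menu contains a \emph{central} option with $q=1$, $r_i=b_i^0$ and $\beta_i=\alpha_i^0$. Call its model cost $\hat J_0$, and put $\eps'=2(m+1)\eps$. The menu also contains the $2d$ options with model costs $\hat J_0+\eps'\pm H$, where $H$ is one of the functions
\[
\tfrac12\big((b_i^0/b_i)^2-1\big),\qquad 2\kappa\,b_i^0(\alpha_{il}-\alpha_{il}^0)/b_i^2 .
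\]
The first kind is obtained by setting $q=1+\eps'\mp\frac12$ and $r_i^2=(1\pm\frac12)(b_i^0)^2$. The second is obtained by setting $q=1+\eps'$, $r_i^2=(1-\kappa)(b_i^0)^2$ and $\beta_{il}=\alpha_{il}^0\mp b_i^0$. At $\theta^0$ we have $\hat J_0=m+1$ and $H=0$. Only the central option is $(1+\eps)$-optimal there, so some member of the bank must select it.

Given a distribution $\nu$, define $\bar\theta$ by
\[
\bar b_i^{-2}=\int b_i^{-2}d\nu,\qquad \bar\alpha_i=\bar b_i^2\int\alpha_ib_i^{-2}d\nu .
\]
This parameter does not depend on $\theta^0$, and $\int H\,d\nu=H(\bar\theta)$ for every $H$. The central option can minimize $\int J\,d\nu$ only if $|H(\bar\theta)|\le2\eps'$ for all $H$. This requires
\[
|\log(\bar b_i/b_i^0)|\le C\eps,\qquad|\bar\alpha_i-\alpha_i^0|\le C\eps\,b_i^0
\]
for all $i$. For large $C_1$, (\ref{eq:sep}) allows at most one such $\theta^0\in S$. Each trained policy therefore selects the central option of at most one menu, and $|S|\ge cM\eps^{-d}$ policies are needed. Nominal training is the case of a point mass.

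\smallskip
(c) Let $S=S(C_1\eps,C_1\eps)$. We use one menu, which has for each $\theta^0\in S$ the option
\[
Y_i=b_i^0\psi_0+(\alpha_i^0)^Tz,\qquad q=L/\textstyle\prod_ib_i^0 .
\]
Take $\omega<1$ close to $1$, with the tolerance below $1-\omega$. Take $L$ so large that the input penalty is negligible relative to $\eps q$. Each option respects the limit at its own parameter, and
\[
\|U_i\|_\infty=\omega\big(b_i^0+\|(\alpha_i^0-\alpha_i)^Tz\|_\infty\big)/b_i .
\]
If the option for $\theta^0$ serves $\theta\in S$, the limit and the cost require
\[
b_i^0+c|\alpha_i-\alpha_i^0|\le(1+2\eps)b_i,\qquad\prod_i\frac{b_i}{b_i^0}\le1+2\eps .
\]
Together these give $|\log(b_i/b_i^0)|\le C\eps$, and then $|\alpha_i-\alpha_i^0|\le C\eps\,b_i^0$. By (\ref{eq:sep}), $\theta^0=\theta$. All $|S|$ trajectories are again needed. $\blacksquare$
\smallskip

Without slack in the amplitude limit, a finite bank need not exist. Take $\dot x=a$, $\zeta=1$ and $T=2$. Let $Q=2$ if $a=\beta+1$ on $[0,1)$ and $a=\beta-1$ on $[1,2]$ for some $\beta\in[0,1]$, and let $Q=\infty$ otherwise. For $b=1$ and $\alpha\in[0,1]$, only the trajectory with $\beta=\alpha$ has $|u|\le1$.

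\subsection{A Linear-Quadratic Problem}
The problems above were designed to be hard. The exponent $d/2$, however, is already needed for one fixed and classical task.

\smallskip
\noindent\textit{Proposition 1:} Consider the chain (\ref{eq:chain}) with $\zeta(x)=x$, so that $d=n+1$. Let $p=2$, $T=2$ and
\[
Q(x)=\int_0^2\big(|x|^2+(x_1-1_{t>1})^2\big)dt .
\]
For every cell there is $c'>0$ such that, for all $0<\eps\le1$, every $\eps$-bank has at least $c'\eps^{-d/2}$ members.

\smallskip
\noindent\textit{Proof:} Take $x_0=0$. The cost is a uniformly strongly convex quadratic in $a\in L^2[0,2]$. Its minimizer $a_\theta$ is smooth in $\theta$, and $J-V$ is at least a constant times $\|a-a_\theta\|_2^2$.

Let $P_\alpha(\lambda)=\lambda^n-\sum_l\alpha_l\lambda^{l-1}$ and $\partial=d/dt$. The optimal output $y=x_1$ satisfies the Euler--Lagrange equation
\[
b^{-2}P_\alpha(-\partial)P_\alpha(\partial)y+\sum_{l=0}^{n-1}(-\partial^2)^ly+y=1_{t>1}.
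\]
Thus $y^{(2n)}$ jumps by $(-1)^nb^2$ at $t=1$, and $y$ determines $b$. Since $y$ is not analytic, no nonzero constant-coefficient operator annihilates it. So $y$ also determines the polynomial $P_\alpha(-\lambda)P_\alpha(\lambda)$, which leaves finitely many values of $\alpha$.

The map $\theta\mapsto a_\theta$ is therefore finite-to-one. At an interior point of maximal rank its derivative is injective, since otherwise the map would be constant along a curve. It is bi-Lipschitz on a small ball around that point. A fixed trajectory is then $(1+\eps)$-optimal on a subset of this ball of diameter $O(\sqrt\eps)$. Comparing volumes proves the claim. $\blacksquare$

\section{SUMMARY \& CONCLUSIONS}\label{sec:end}
We have compared MRAC-RL with the optimum of the true plant, for deterministic systems with matched uncertainty and task costs that satisfy A1. With a quadratic input penalty, exact tracking of one optimal rollout is optimal to second order at almost every nominal model. Under smoothness and semiconcavity, so is the original adaptive controller. A guarantee for every parameter and initial state takes order $M\eps^{-d/2}$ policies in the worst case. Nominal training and domain randomization take order $M\eps^{-d}$, as does any training method under an amplitude limit with slack $\eps$.

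These results do not cover costs that couple the state and the input arbitrarily. They count trained policies, and the objective (\ref{eq:train}) may be harder to optimize than a nominal cost. The selection step of Theorem 3 relies on noise-free measurements. Its cost under measurement noise remains to be determined.

\end{document}
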